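# Optimal Settling Times for Derivative-Free Optimization with Non-Commutative Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-point algorithms based on non-commutative maps are periodic in time and move according to the current objective value alone. Their known convergence theorems require a gradient step size that vanishes with the radius $\delta$ of the target neighborhood, and the original algorithm needs at least order $\delta^{-2}$ evaluations on a quadratic. We construct maps of the same type whose step size is independent of $\delta$. On smooth strongly convex objectives they settle after $\mathcal O(\log(1/\delta))$ evaluations, which is optimal. For continuous maps the optimal order is $1/\delta$. No periodic scheme of this type converges exactly on the whole class.

## 1 INTRODUCTION

In real-time optimization the point at which the objective is measured is often the operating point of a plant. Every evaluation point must then eventually stay near the minimizer, and the number of measurements needed to achieve this is a natural cost. We determine this cost for algorithms that have no memory, no vanishing gains and no knowledge of the minimal value.

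Feiling, Zeller and Ebenbauer [1] obtained such algorithms by composing non-commuting maps, in analogy with Lie bracket extremum seeking [2]. Their main result [1, Theorem 2] concerns a radially unbounded $J\in C^2$ with $\nabla J(x)^\top(x-x^*)>0$ for $x\ne x^*$. For all $0<\delta_2<\delta_1$ it provides $h^*>0$ such that, for step sizes $h<h^*$, iterates starting within $\delta_1$ of $x^*$ converge to the ball of radius $\delta_2$. The iterates oscillate with amplitude $\sqrt h$, whereas one period produces a gradient step of size $h$. Hence $h^*$ is at most of order $\delta_2^2$.

This coupling persists in the closest later work. Feiling, Belabbas and Ebenbauer [3] extend the theorem to general exploration sequences and generating functions with the same scaling. Abdelfattah, Grushkovskaya and Eisa [4] prove practical exponential stability, also at degenerate minima, with an effective step size that again shrinks with the exploration steps.

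Exact or faster convergence is known when further resources are available. These include the minimal value [5], decaying step sizes [3], [6], filter states with decaying dithers [7], [8], and a stored measurement [9]. With memory, linear convergence is also classical for finite-difference gradient descent.

We use none of these resources, and prove the following.

1. Under weaker assumptions than in [1], suitable maps converge with $h^*$ **independent of $\delta_2$** and tolerate bounded noise (Theorem 1).
2. On smooth strongly convex objectives, the optimal settling time is $\Theta(\log(\delta_1/\delta_2))$. For a fixed condition number, our bound is also optimal in the dimension up to logarithmic factors (Theorem 2).
3. For continuous maps, which include the single-point maps of [1] and [3], the optimal settling time is $\Theta(\delta_1/\delta_2)$ (Theorem 3).
4. Practical convergence cannot be strengthened to exact convergence (Theorem 4).

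Section 2 constructs the algorithms, Section 3 states the results, and Section 4 compares them with [1] on an example. The proofs are in the Appendix.

*Notation.* $\mathcal S_x^\delta$ is the closed Euclidean ball of radius $\delta$ around $x$. We write $e_l$ for the $l$-th unit vector of $\mathbb R^n$, $\partial_l$ for the corresponding partial derivative, and $\mathbf 1[\cdot]$ for an indicator. We put $\Lambda=\lceil\log_2 2n\rceil$ and $V=J-J(x^*)$, where $x^*$ is the minimizer. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $\kappa=L/\mu$. Its members satisfy

$$\tfrac\mu2|x-x^*|^2\le V(x)\le\tfrac L2|x-x^*|^2,\qquad 2\mu V(x)\le|\nabla J(x)|^2\le2LV(x).\tag{1}$$

The two upper bounds do not need convexity.

## 2 MAIN IDEA AND ALGORITHM

### 2.1 Periodic Schemes and Settling Time

A *scheme* of period $m$ is a sequence of functions $s_k:\mathbb R\to\mathbb R^n$ with $s_{k+m}=s_k$. It generates the iteration

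$$x_{k+1}=x_k+s_k\big(J(x_k)+w_k\big),\qquad k=0,1,\dots\tag{2}$$

The measurement errors $w_k$ are arbitrary subject to $|w_k|\le\nu$, and $\nu=0$ unless a noise level is specified. The Euler algorithm of [1] with sinusoidal vector fields is the scheme $s_k(z)=\sqrt h\sin(z+k\pi/2)e_l$, where $l$ advances cyclically every four steps.

Given $\mu,L$ and $0<\delta_2<\delta_1$, the *settling time* of a scheme is the least $T\in\mathbb N_0\cup\{\infty\}$ such that

$$x_k\in\mathcal S_{x^*}^{\delta_2}\quad\text{for all }k\ge T,\ J\in\mathcal F_{\mu,L},\ x_0\in\mathcal S_{x^*}^{\delta_1}.$$

The class is invariant under adding constants. A single objective value therefore says nothing about the distance to $x^*$. By periodicity, the maps that make long steps far from $x^*$ are applied again near $x^*$, where they must make short ones.

### 2.2 Locking the Objective Value

Suppose that $J(x)$ is close to a multiple of a small number $\eta$. For small $t$, the single value $J(x+te_l)$, read modulo $\eta$, then reveals the difference $J(x+te_l)-J(x)$. This permits a full-size descent step after a very short probe. The task is to steer $J(x)$ close to $\eta\mathbb Z$ without memory.

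Let $\langle z\rangle\in[-\eta/2,\eta/2)$ be the residue of $z$ modulo $\eta$, and put

$$r_i=2^{-i}\eta,\qquad D_i=\{x:|\langle J(x)\rangle|\le r_i\},$$

so that $\mathbb R^n=D_1\supseteq D_2\supseteq\cdots$. Fix $h,\rho>0$ and an integer $q\ge2$. We define four blocks of steps of the form (2).

**Trial$(p,i)$**, for $p\in\mathbb R^n$, consists of the two steps

$$s(z)=p\,\mathbf 1\big[|\langle z\rangle|>\tfrac34r_i\big],\qquad s(z)=-p\,\mathbf 1\big[|\langle z\rangle|>\tfrac78r_i\big].$$

The second step undoes the first unless the first has reached a small residue.

**Lock$_l(g,b)$**, for $g>0$ and $b\in\mathbb N_0$, runs through the levels $i=2,\dots,q+3$ in increasing order. At level $i$ it performs Trial$(\pm2^jr_ie_l/g,\,i)$ for $j=-b,\dots,1$ and both signs. It has $4(q+2)(b+2)$ steps.

**Descend$_l(g)$** consists, with $t=2^{-q-1}\eta/g$, of the two steps

$$s(z)=te_l,\qquad s(z)=-te_l-h\frac{\langle z\rangle}{t}\mathbf 1\big[|\langle z\rangle|>4gt\big]e_l,$$

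followed by Lock$_l(g,q)$.

**Start$(g,b)$** consists of the round Lock$_1(g,b),\dots,$Lock$_n(g,b)$, the step

$$s(z)=3\rho e_1\mathbf 1\big[|\langle z\rangle|>\tfrac34r_{q+2}\big],$$

and a second such round. The middle step moves the state away from $x^*$ if the gradient was too small for locking.

Trial points and geometric step lengths are familiar from direct search [10], where acceptance is decided by comparison with a stored value. Here the lattice $\eta\mathbb Z$ takes the place of that value.

### 2.3 The Two Algorithms

> **Algorithm 1** (locked descent)
>
> **Required:** $h,\rho,g_*>0$, integers $q,q_*\ge2$, thresholds $g_0,\dots,g_{M-1}\ge g_*$.
>
> Set $\eta=hg_*^2/(40\sqrt n)$ and repeat the following period.
>
> 1. Perform Start$(g_*,q_*)$.
> 2. For $j=0,\dots,M-1$, perform the *sweep* Descend$_1(g_j),\dots,$Descend$_n(g_j)$.

As in [1], each step is an Euler step along a field $f(J(x))e_l$. The generating functions $f$ are now piecewise affine. The period is

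$$m=1+8n(q+2)(q_*+2)+nM\big(2+4(q+2)^2\big).\tag{3}$$

The second algorithm keeps the smooth maps of [1] and varies only their frequency. Increasing the gain on the objective is an idea from unbiased extremum seeking [7]. Here the amplitude is constant and the schedule is periodic.

> **Algorithm 2** (frequency-modulated descent)
>
> **Required:** $a>0$ and $\omega_0,\dots,\omega_{M-1}>0$.
>
> Repeat the following period. For $j=0,\dots,M-1$ and, within each $j$, for $l=1,\dots,n$, perform the four steps $s(z)=a\sin(\omega_jz+i\pi/2)e_l$, $i=0,1,2,3$.

## 3 MAIN RESULTS

We begin with the effect of the blocks. In Lemmas 1–3, $\nabla J$ is $L$-Lipschitz on $\mathbb R^n$, $\eta$ is as in Algorithm 1, and

$$h\le\frac1{2L\Lambda},\qquad g\ge g_*,\qquad \nu\le2^{-q-7}\eta.\tag{4}$$

**Lemma 1.** Let Lock$_l(g,b)$ begin at $x$. All its iterates lie on the segment $x+[-4\eta/g,4\eta/g]e_l$. For every $i\ge1$, if $x\in D_i$ then it ends in $D_i$. If $g\le|\partial_lJ(x)|\le2^bg$, it ends in $D_{q+3}$. ▲

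**Lemma 2.** Let Descend$_l(g)$ begin at $x\in D_{q+2}$, and let $\theta=\partial_lJ(x)$ satisfy $|\theta|\le2^{q-1}g$. Then it ends at a point

$$x-h(\theta+\xi)e_l\in D_{q+2},\qquad|\xi|\le6g,$$

and $J\le J(x)+18hg^2$ at all its iterates. If $|\theta|\le3g$, all its iterates lie on $x+[-4\eta/g,4\eta/g]e_l$. ▲

**Lemma 3.** Let Start$(g_*,q_*)$ begin at $x$. Suppose that $\nabla J(x^*)=0$ and

$$20\sqrt n\,g_*\le|\nabla J(y)|\le2^{q_*-1}g_*$$

for all $y\in\{x\}\cup\mathcal S_{x^*}^{5\rho}$ with $|y-x^*|\ge\rho$. Then Start ends in $D_{q+2}$. If $|x-x^*|\ge\rho$, its iterates stay within $hg_*/5\le\rho/10$ of $x$. Otherwise they stay in $\mathcal S_{x^*}^{5\rho}$. ▲

The proofs are in Appendix A.1–A.3. For convergence we use the following condition, which is implied by Assumptions 1 and 2 of [1].

**Assumption 1.** $J$ is radially unbounded, has a locally Lipschitz gradient, and has exactly one critical point $x^*$. ▲

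**Theorem 1.** Let Assumption 1 hold, let $\delta_1>0$, and let $\bar V$ be the maximum of $V$ on $\mathcal S_{x^*}^{\delta_1}$. There are $h^*,\Gamma,c>0$, depending only on $J$ and $\delta_1$, with the following property.

For every $h\in(0,h^*]$ and $\varepsilon\in(0,\bar V]$, the other parameters of Algorithm 1 and a noise level $\nu>0$ can be chosen so that, for all $x_0\in\mathcal S_{x^*}^{\delta_1}$ and $k\in m\mathbb N_0$,

$$V(x_{k+m})\le\max\Big\{V(x_k)-\frac h6|\nabla J(x_k)|^2,\ \varepsilon\Big\},\tag{5}$$

$$V(x_{k+i})\le2\max\{V(x_k),\varepsilon\},\qquad0\le i\le m.\tag{6}$$

The same parameters work after adding any constant to $J$. The period is $m=\mathcal O(n\log^2(2n\Gamma/\gamma))$, where

$$\gamma=\min\{|\nabla J(x)|:\ |x-x^*|\ge c\sqrt\varepsilon,\ V(x)\le\bar V\}.$$

In particular, for every $\delta_2>0$ and with $h$ unchanged, a sufficiently small $\varepsilon$ makes all these trajectories stay in $\mathcal S_{x^*}^{\delta_2}$ after a common finite time. ▲

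The proof is in Appendix A.5.

**Remark 1.** Inequality (5) is the descent inequality of a gradient method with fixed step size. The accuracy enters the cost of one such step only through a squared logarithm. If $|\nabla J|$ is bounded below near $x^*$ by a multiple of a power of $|x-x^*|$, then $m=\mathcal O(\log^2(1/\varepsilon))$ as $\varepsilon\to0$. ▲

We next determine the optimal settling times. Let $0<\mu<L$ and $0<\delta_2<\delta_1$. The letter $C$ denotes absolute constants.

**Theorem 2.**

(a) Algorithm 1 can be tuned from $n,\mu,L,\delta_1,\delta_2$ alone so that

$$T\le C\,n\kappa\,\log^3(2n\kappa)\,\log\frac{2n\kappa\delta_1}{\delta_2}.$$

This remains true at the noise level $\nu=\mu\delta_2^2/(Cn^4\kappa^4)$.

(b) Every scheme satisfies $T\ge n\lfloor c_\kappa\log(\delta_1/\delta_2)\rfloor$, where $c_\kappa>0$ depends only on $\kappa$. ▲

**Theorem 3.**

(a) Every scheme with continuous functions $s_k$, of any period, satisfies

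$$T\ge\frac{\delta_1-\delta_2}{3\delta_2}.$$

(b) Algorithm 2 can be tuned so that $T\le Cn^{3/2}\kappa^2\,\delta_1/\delta_2$. ▲

**Theorem 4.** No scheme, continuous or not, achieves $x_k\to x^*$ for all $J\in\mathcal F_{\mu,L}$ and all $x_0\in\mathcal S_{x^*}^{\delta_1}$. ▲

The proofs are in Appendix A.6–A.8.

**Remark 2.** Theorem 2(b) is a resisting-oracle bound in the manner of Nemirovsky and Yudin [11]. Its proof applies to every deterministic method that uses function values. For fixed $\kappa$, memory can therefore save only logarithmic factors in $n$. The perturbations in that proof also move the minimizer by $3\delta_2$ while changing $J$ uniformly by $\mathcal O(\delta_2^2)$. So the order $\delta_2^2$ of the admissible noise is optimal too. ▲

**Remark 3.** As in [1, Theorem 2], the iteration begins at $k=0$. We do not claim stability uniformly in the initial phase. Theorems 3(a) and 4 concern the single-point form (2), and do not cover Heun steps, which retain one value internally. ▲

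## 4 EXAMPLE

We compare the algorithms analytically on the test problem of [1], namely $J(x)=(x-2)^2+6$ with $x_0=0.5$. Let $\delta_2\le10^{-3}$, and suppose that the sinusoidal Euler algorithm of [1] eventually stays in $\mathcal S_{x^*}^{\delta_2}$.

On this ball $\cos J>0.96$. A cosine step has length at most $2\delta_2$ there, so $0.96\sqrt h\le2\delta_2$ and $h\le5\delta_2^2$. Any block of four steps moves the state by less than $0.01$.

Now apply (10) below with $a=\sqrt h$, $\omega=1$ and $L=2$. A block that begins within distance $1.5$ of $x^*$ moves the state by at most $4h\le20\delta_2^2$. Such blocks must cover a distance greater than $1$. Whatever the choice of $h$, the algorithm therefore needs at least $1/(5\delta_2^2)$ evaluations.

On the same problem, Algorithm 2 needs $\mathcal O(1/\delta_2)$ evaluations and Algorithm 1 needs $\mathcal O(\log(1/\delta_2))$.

## 5 CONCLUSION

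Locking the objective value to a lattice separates the gradient step size from the steady-state oscillation, without any additional state. For fixed dimension and condition number, the optimal settling time of periodic single-point schemes is logarithmic in $\delta_1/\delta_2$. It is linear in $\delta_1/\delta_2$ when the maps must be continuous.

The optimal dependence on $\kappa$ remains open, as does the dependence on $n$ for continuous maps. The constants and the admissible noise level have not been optimized.

## A APPENDIX

Under (4) we have $hL\le1/2$, and hence

$$\frac{4\eta}g\le\frac{hg}{10\sqrt n},\qquad L\,\frac{4\eta}g\le\frac g{20}.\tag{7}$$

Let $\theta=\partial_lJ(x)$ and $u=\theta+\xi$. Lipschitz continuity of $\nabla J$, the bound $hL\le1/2$ and the identity $-2\theta u=\xi^2-\theta^2-u^2$ give

$$J(x-hue_l)\le J(x)-\tfrac h2\theta^2-\tfrac h4u^2+\tfrac h2\xi^2.\tag{8}$$

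### A.1 Proof of Lemma 1

The function $|\langle\cdot\rangle|$ is the distance to $\eta\mathbb Z$ and is thus 1-Lipschitz. At every level $i\le q+3$ we have $\nu\le r_i/16$. A Trial$(p,i)$ that begins at $y$ has three possible outcomes.

- The first step does not move. Then $|\langle J(y)\rangle|\le\frac{13}{16}r_i$, so the second does not move either. The trial ends at $y\in D_i$.
- Only the first step moves. Then $|\langle J(y+p)\rangle|\le\frac{15}{16}r_i$, and the trial ends at $y+p\in D_i$.
- Both steps move. Then $|\langle J(y+p)\rangle|>\frac{13}{16}r_i$, and the trial ends at $y$.

So the trial preserves $D_{i'}$ for $i'\le i$. If $y\in D_{i+1}$, the measured residue is at most $\frac9{16}r_i$ in modulus and the first outcome occurs. So it also preserves $D_{i'}$ for $i'>i$.

The lengths of all trial vectors sum to less than $\sum_{i\ge2}8r_i/g=4\eta/g$. Hence all iterates and all trial points $y+p$ lie on the stated segment.

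Now let $\theta=\partial_lJ(x)$ satisfy $g\le|\theta|\le2^bg$. By (7), $|\partial_lJ-\theta|\le|\theta|/20$ on the segment. We show that level $i$, begun at $y\in D_{i-1}$, ends in $D_i$. Since $D_1=\mathbb R^n$, this proves the last claim.

We may assume $y\notin D_i$. Then $\zeta=\langle J(y)\rangle$ satisfies $r_i<|\zeta|\le2r_i$, so

$$2^{-b}r_i/g\le|\zeta/\theta|\le2r_i/g.$$

Consecutive trial lengths differ by a factor of two. One of the trial vectors is therefore $p=-\lambda(\zeta/\theta)e_l$ with $\lambda\in[\frac23,\frac43]$. Unless an earlier trial has reached $D_i$, this trial begins at $y$. By the mean value theorem, $J(y+p)-J(y)=-\lambda\lambda'\zeta$ with $|\lambda'-1|\le\frac1{20}$. Thus

$$|\langle J(y+p)\rangle|\le|1-\lambda\lambda'|\,|\zeta|\le\tfrac25\cdot2r_i<\tfrac{13}{16}r_i.$$

This excludes the third outcome, so the trial ends in $D_i$. □

### A.2 Proof of Lemma 2

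We have $r_{q+2}=gt/2$, $\nu\le gt/64$ and $Lt\le g/80$. Modulo $\eta$, the value $z$ measured at $x+te_l$ therefore differs from $\theta t$ by at most

$$r_{q+2}+\nu+Lt^2/2<gt.$$

Since $(|\theta|+g)t<2^qgt=\eta/2$, the number $\hat\theta=\langle z\rangle/t$ satisfies $|\hat\theta-\theta|\le g$.

Suppose that $|\hat\theta|\le4g$, which is always the case if $|\theta|\le3g$. The second step then returns to $x$. This point equals $x-h(\theta+\xi)e_l$ with $|\xi|=|\theta|\le5g$. By Lemma 1, the lock ends in $D_{q+2}$ and stays on the stated segment. That segment also contains $x+te_l$.

Suppose instead that $|\hat\theta|>4g$. The second step leads to $x'=x-h\hat\theta e_l$, where $|\partial_lJ(x')-\theta|\le|\hat\theta|/2$. Hence

$$g<\tfrac12|\hat\theta|-g\le|\partial_lJ(x')|\le\tfrac32|\theta|+\tfrac12g\le2^qg.$$

By Lemma 1, the lock ends in $D_{q+3}\subseteq D_{q+2}$.

In both cases the lock moves the state by at most $hg/10$, by (7). Every iterate from the second step onward thus has the form $x-h(\theta+\xi)e_l$ with $|\xi|\le6g$, and (8) bounds its value by $J(x)+18hg^2$. At the probe, $J(x+te_l)-J(x)\le\eta/2\le18hg^2$. □

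### A.3 Proof of Lemma 3

The hypothesis at a point with $|y-x^*|=\rho$ gives $g_*\le L\rho$. The locks of one round act on different coordinates. During a round the state therefore moves by at most

$$4\sqrt n\,\eta/g_*=hg_*/10\le\rho/20,$$

and the gradient changes by at most $g_*/20$.

Suppose a round begins at a point satisfying the two gradient bounds. Some partial derivative $\partial_lJ$ then has modulus in $[20g_*,2^{q_*-1}g_*]$. Its modulus lies in $[g_*,2^{q_*}g_*]$ when Lock$_l$ begins. By Lemma 1, the round ends in $D_{q+3}$.

If $|x-x^*|\ge\rho$, this applies to the first round. Since $r_{q+3}+\nu<\frac34r_{q+2}$, the middle step does not move, and the claims follow.

Let $|x-x^*|<\rho$. If the middle step does not move, the true residue has modulus at most $\frac34r_{q+2}+\nu\le r_{q+2}$, and the second round preserves $D_{q+2}$. If it moves, the new distance to $x^*$ lies in $[1.95\rho,4.05\rho]$, so the second round ends in $D_{q+3}$. In both cases all iterates lie in $\mathcal S_{x^*}^{5\rho}$. □

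### A.4 An Estimate for One Sweep

The following auxiliary estimate uses the dyadic decomposition of Rademacher and Menshov. For related logarithmic bounds for cyclic coordinate descent, see [12].

**Lemma 4.** Let $\nabla J$ be $L$-Lipschitz and $h\le1/(2L\Lambda)$. For $l=1,\dots,n$, let $y_l=y_{l-1}-h(\theta_l+\xi_l)e_l$, where $\theta_l=\partial_lJ(y_{l-1})$ and $\xi_l^2\le\theta_l^2/3+E^2$. Then each step increases $J$ by at most $hE^2/2$, and

$$J(y_n)\le J(y_0)-\tfrac h4|\nabla J(y_0)|^2+\tfrac{nh}2E^2.\qquad\blacktriangle$$

*Proof.* Put $u_l=\theta_l+\xi_l$. By (8),

$$J(y_l)-J(y_{l-1})\le-h\big(\tfrac13\theta_l^2+\tfrac14u_l^2\big)+\tfrac h2E^2.\tag{9}$$

For $0\le i<n$, let $\pi_j(i)=2^j\lfloor2^{-j}i\rfloor$, and define $v^j\in\mathbb R^n$ by

$$v^j_{i+1}=\partial_{i+1}J(y_{\pi_j(i)})-\partial_{i+1}J(y_{\pi_{j+1}(i)}).$$

Telescoping gives $\theta-\nabla J(y_0)=\sum_{j=0}^{\Lambda-1}v^j$.

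Consider the indices $i<n$ in a block $[b,b+2^{j+1})$, where $2^{j+1}$ divides $b$. In the first half, $v^j_{i+1}=0$. In the second half, if it is nonempty, the $v^j_{i+1}$ are distinct components of $\nabla J(y_{b+2^j})-\nabla J(y_b)$. The squared norm of this vector is at most $L^2h^2\sum_{b<l\le b+2^j}u_l^2$. Summing over the blocks gives $|v^j|\le Lh|u|$.

Hence $|\nabla J(y_0)|\le|\theta|+|u|/2$. By the Cauchy–Schwarz inequality,

$$|\nabla J(y_0)|^2\le4\big(\tfrac13|\theta|^2+\tfrac14|u|^2\big).$$

Summing (9) finishes the proof. □

Whenever Lemma 2 applies throughout a sweep of Algorithm 1 with threshold $g$, Lemma 4 applies with $E=6g$. No iterate of that sweep exceeds the value of $J$ at its beginning by more than $18nhg^2$.

### A.5 Proof of Theorem 1

**1) Localization.** Choose a smooth nondecreasing $\varphi$ that is the identity on $(-\infty,3\bar V]$ and constant on $[4\bar V,\infty)$. The gradient of $J(x^*)+\varphi(V)$ is locally Lipschitz and compactly supported. It is therefore globally $L$-Lipschitz and bounded by some $\Gamma$.

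We analyze the iteration for this modified function. Its iterates will stay in $\{\varphi(V)\le2\bar V\}=\{V\le2\bar V\}$, where values and gradients agree with those of $J$. So we may assume that $J$ itself has these global bounds.

**2) Parameters.** Put $h^*=1/(2L\Lambda)$, $c=(13L)^{-1/2}$ and $\rho=c\sqrt\varepsilon$. On $\mathcal S_{x^*}^{5\rho}$ we have $V\le12.5L\rho^2<\bar V$. Compactness and Assumption 1 give $0<\gamma\le L\rho$. Choose

$$M=1,\qquad g_0=g_*=\frac{\gamma}{20\sqrt n},\qquad q=q_*=\Big\lceil\log_2\frac{2\Gamma}{g_*}\Big\rceil,\qquad\nu=2^{-q-7}\eta.$$

None of these depends on $J(x^*)$, and (3) gives the stated period. Lemmas 2–4 apply in every period that begins at a point $x$ with $V(x)\le\bar V$. Note that $18nhg_*^2=0.045h\gamma^2$.

**3) One period.** If $|x-x^*|<\rho$, every iterate of the period satisfies

$$V\le12.5L\rho^2+0.045h\gamma^2\le13L\rho^2=\varepsilon.$$

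Otherwise $G=|\nabla J(x)|\ge\gamma\ge20g_*$, and Start moves the state by at most $hG/100$. During Start, $V$ exceeds $V(x)$ by at most $0.011hG^2$, and $|\nabla J|\ge0.995G$. By Lemma 4, the period ends with

$$V\le V(x)+\big(0.011+0.045-\tfrac14\,0.995^2\big)hG^2\le V(x)-\tfrac h6G^2.$$

All its iterates satisfy $V\le V(x)+0.056hG^2\le2V(x)$, because $G^2\le2LV(x)$.

In both cases the next period begins in $\{V\le\bar V\}$. Induction proves (5) and (6).

**4) Convergence.** Each period either ends in $\{V\le\varepsilon\}$ or decreases $V$ by at least $h\gamma^2/6$. After at most $\lceil6\bar V/(h\gamma^2)\rceil$ periods, (5) and (6) give $V\le2\varepsilon$ at all later iterates. For small $\varepsilon$, this sublevel set lies in $\mathcal S_{x^*}^{\delta_2}$. □

### A.6 Proof of Theorem 2

**(a)** Choose

$$h=\frac1{2L\Lambda},\qquad\lambda=1-\frac{h\mu}4,\qquad\rho=\frac{\delta_2}{35\sqrt n\,\kappa},\qquad g_*=\frac{\mu\rho}{20\sqrt n},$$

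$$q=\lceil\log_2(34\sqrt{n\kappa})\rceil,\qquad q_*=\Big\lceil\log_2\frac{2L\delta_1}{g_*}\Big\rceil,\qquad V_j=2L\delta_1^2\lambda^j,\qquad g_j^2=\frac{\mu V_j}{72n}.$$

Let $M$ be the first index with $V_M\le\mu\rho^2/2$. For $j<M$ we have $g_j>\mu\rho/(12\sqrt n)>g_*$. Moreover,

$$2^{-q-7}\eta\ge\frac{\mu\delta_2^2}{C\Lambda n^3\kappa^{7/2}},$$

so the stated noise level satisfies (4).

**1) One period maps $\mathcal S_{x^*}^{\delta_1}$ into $\mathcal S_{x^*}^{\rho}$.** By (1) and $5\rho\le\delta_1$, Lemma 3 applies. Start ends in $D_{q+2}\cap\mathcal S_{x^*}^{2\delta_1}$, where $V\le V_0$.

Suppose that sweep $j$ begins in $D_{q+2}$ with $V\le V_j$. Wherever $V\le2V_j$,

$$|\nabla J|\le2\sqrt{LV_j}=\sqrt{288n\kappa}\,g_j\le2^{q-1}g_j.$$

Also $18nhg_j^2=h\mu V_j/4\le V_j$. By induction over the coordinates, Lemma 2 applies throughout the sweep and all its iterates satisfy $V\le2V_j$. By Lemma 4 and (1), the sweep ends with

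$$V\le(1-h\mu/2)V_j+h\mu V_j/4=V_{j+1}.$$

The period thus ends with $V\le\mu\rho^2/2$, and so in $\mathcal S_{x^*}^\rho$.

**2) A period beginning in $\mathcal S_{x^*}^\rho$ stays in $\mathcal S_{x^*}^{\delta_2}$.** The iterates of Start lie in $\mathcal S_{x^*}^{5\rho}$. As long as each Descend$_l(g_j)$ begins with $|\partial_lJ|\le3g_j$, Lemma 2 bounds the further displacement by

$$\sum_{j<M}\frac{4\sqrt n\,\eta}{g_j}\le\frac{hg_*}{10}\cdot\frac1{1-\sqrt\lambda}\le\frac{hg_*}{10}\cdot\frac8{h\mu}\le\rho.$$

These iterates lie in $\mathcal S_{x^*}^{6\rho}\subseteq\mathcal S_{x^*}^{\delta_2}$.

Suppose the condition first fails in sweep $j$. It fails at a point of $\mathcal S_{x^*}^{6\rho}$, so $3g_j<6L\rho$. By 1), all remaining iterates of the period satisfy $V\le2V_j$. For these iterates,

$$|x-x^*|^2\le\frac{4V_j}\mu=\frac{288ng_j^2}{\mu^2}<1152\,n\kappa^2\rho^2<\delta_2^2.$$

**3) Counting.** By 1) and 2), $T\le m$. We have $q=\mathcal O(\log2n\kappa)$, $q_*=\mathcal O(\log(2n\kappa\delta_1/\delta_2))$ and

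$$M\le1+8\kappa\Lambda\ln(4\kappa\delta_1^2/\rho^2).$$

Substitution in (3) proves (a).

**(b)** Put $\sigma=(L+\mu)/2$ and $\beta=(L-\mu)/2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. For a unit vector $v$, the Hessian of

$$\chi_v(y)=(v^\top y)\,\psi(|y|^2)$$

has operator norm at most an absolute constant $K$. Let $\alpha=\min\{1/6,\beta/(2\sigma K)\}$.

Fix $x_0$. We construct smooth $J_j\in\mathcal F_{\mu,L}$ and nested balls $B_j$, with center $a_j$ and radius $R_j=\alpha^j\delta_1$, with two properties:

- on $B_j$, the function $J_j$ equals $\frac\sigma2|x-a_j|^2$ plus a constant;
- the iterates $x_0,\dots,x_{jn-1}$ for $J_j$ lie outside $B_j$.

Begin with $a_0=x_0$ and $J_0=\frac\sigma2|x-x_0|^2$. Given $J_j$, choose $v$ orthogonal to the $n-1$ vectors $x_{jn+i}-a_j$, $0\le i\le n-2$. Consider

$$J^\pm(x)=J_j(x)\mp2\alpha\sigma R_j^2\,\chi_v\big((x-a_j)/R_j\big).$$

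The perturbation is supported inside $B_j$ and its Hessian has norm at most $\beta$. Hence $J^\pm\in\mathcal F_{\mu,L}$. The perturbation vanishes at $x_0,\dots,x_{jn+n-2}$, so the iterates up to $x_{jn+n-1}$ are unchanged.

The two balls with centers $a_j\pm2\alpha R_jv$ and radius $\alpha R_j$ lie within distance $R_j/2$ of $a_j$. On the respective ball, $J^\pm$ has the required quadratic form. The balls are disjoint, and both miss the hyperplane $v^\top(x-a_j)=0$. One of them also misses $x_{jn+n-1}$. Take that ball as $B_{j+1}$ and its function as $J_{j+1}$.

The minimizer of $J_j$ is $a_j$, and $|x_0-a_j|\le\delta_1$. If $j\ge1$ and $\alpha^j\delta_1\ge\delta_2$, then $x_{jn-1}\notin\mathcal S_{a_j}^{\delta_2}$, so $T\ge jn$. This proves (b) with $c_\kappa=1/\log(1/\alpha)$. □

### A.7 Proof of Theorem 3

**(a)** Assume $T<\infty$.

**1) Short steps occur near every value.** We claim that for every $k$ and every $c\in\mathbb R$, some $z\in[c,c+\frac\mu2\delta_2^2]$ satisfies $|s_k(z)|\le2\delta_2$. Run the scheme on $J=c+\frac\mu2|x|^2$, and take $k'\ge T$ with $k'\equiv k\pmod m$. Both $x_{k'}$ and $x_{k'+1}$ lie in $\mathcal S_0^{\delta_2}$, so $z=J(x_{k'})$ has the claimed property.

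**2) The reachable set shrinks slowly.** Fix $J=\frac\mu2|x|^2$. Let $X_k$ be the set of all $x_k$ with $x_0\in\mathcal S_0^{\delta_1}$, and let $b_k=\max_{x\in X_k}|x|$. By continuity, $X_k$ is compact and connected.

The set $X_k$ meets $\mathcal S_0^{\delta_2}$ for every $k$. Indeed, take an iterate $x_{jm}$ with $jm\ge T$ as a new initial point. By periodicity, its entire trajectory lies in that ball.

If $b_k^2\ge2\delta_2^2$, the interval $J(X_k)$ therefore contains $[\frac\mu2(b_k^2-\delta_2^2),\frac\mu2b_k^2]$. By 1), some $x\in X_k$ with

$$|x|\ge\sqrt{b_k^2-\delta_2^2}\ge b_k-\delta_2$$

moves by at most $2\delta_2$ at step $k$. Thus $b_{k+1}\ge b_k-3\delta_2$. This inequality is trivial if $b_k^2<2\delta_2^2$. Consequently $\delta_2\ge b_T\ge\delta_1-3T\delta_2$.

**(b)** The proof quantifies the four-step expansion of [1] and then chooses the frequencies.

**1) One block.** Consider four steps with frequency $\omega$ along $e_l$, beginning at $x$. Put $\theta=\partial_lJ(x)$ and $\Theta=|\theta|+2La$. We claim that they end at

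$$x-a^2\omega(\theta+\xi)e_l,\qquad|\xi|\le11a\omega\Theta^2+7La.\tag{10}$$

Write the iterates as $x+t_ie_l$. Let $S_i$ and $C_i$ be the sine and cosine of $\omega J(x)+i\pi/2$, and put $\Delta_i=\omega(J(x+t_ie_l)-J(x))$. Since $|t_i|\le ia$, for $i\le3$ we have

$$|\Delta_i-\omega\theta t_i|\le\tfrac12\omega Li^2a^2,\qquad|\Delta_i|\le ia\omega\Theta,\qquad\Big|t_i-a\sum_{j<i}S_j\Big|\le\tfrac{i(i-1)}2a^2\omega\Theta.$$

Taylor's formula gives $|t_{i+1}-t_i-aS_i-aC_i\Delta_i|\le a\Delta_i^2/2$. Sum over $i=0,\dots,3$ and use the identities $\sum_iS_i=0$ and $\sum_iC_i\sum_{j<i}S_j=-1$. This yields

$$|t_4+a^2\omega\theta|\le4a^3\omega^2\Theta^2+7a^3\omega L+7a^3\omega^2\Theta^2,$$

which is (10). If $a\omega\Theta\le1/44$, then $|\xi|\le|\theta|/4+7.5La$. Hence $\xi^2\le\theta^2/3+E^2$ with $E=11La$.

**2) Frequencies.** Put

$$a=\frac{\delta_2}{35\sqrt n\,\kappa},\qquad\varepsilon=\frac{2nE^2}\mu,\qquad W_0=\frac{L\delta_1^2}2>\varepsilon,$$

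$$\omega_j=\frac1{132a\sqrt{LW_j}},\qquad h_j=a^2\omega_j,\qquad W_{j+1}=\Big(1-\frac{h_j\mu}4\Big)W_j.$$

Stop at the first $M$ with $W_M<\varepsilon$. For $j<M$ we have $\sqrt{LW_j}\ge15\sqrt n\,La$, so $h_j\le1/(2L\Lambda)$. Also

$$\sqrt{W_{j+1}}\le\sqrt{W_j}-\frac{a\mu}{1056\sqrt L},$$

so $M\le747\kappa\delta_1/a$.

**3) Settling.** Suppose that sweep $j$ begins with $V\le W$, where $\varepsilon\le W\le W_j$. Wherever $V\le2W$ we have $\Theta\le3\sqrt{LW_j}$, and therefore $a\omega_j\Theta\le1/44$. Since $nh_jE^2/2=h_j\mu\varepsilon/4\le W$, induction with (9) shows that every block of the sweep begins with $V\le2W$. By Lemma 4 and (1), the sweep ends with $V\le(1-h_j\mu/4)W$.

Taking $W=W_j$ shows that the first period ends with $V\le\varepsilon$. In all later sweeps take $W=\varepsilon$. Every later iterate then satisfies

$$|x-x^*|\le\sqrt{4\varepsilon/\mu}+3a\le35\sqrt n\,\kappa a=\delta_2.$$

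Thus $T\le4nM\le Cn^{3/2}\kappa^2\delta_1/\delta_2$. □

### A.8 Proof of Theorem 4

Suppose that such a scheme exists.

**1) Arbitrarily short steps.** Let $d_k(z)$ be the first nonzero vector in the sequence $s_k(z),s_{k+1}(z),\dots$. It exists, because otherwise periodicity makes every $s_i(z)$ vanish, and a trajectory with $x_0\ne x^*$ and $J(x_0)=z$ is constant. If the state has value $z$ at time $k$, its next nonzero increment is $d_k(z)$.

For every $k$ and every nonempty open interval $I$,

$$\inf_{z\in I}|d_k(z)|=0.\tag{11}$$

To see this, run the scheme on a quadratic in $\mathcal F_{\mu,L}$ with minimal value in $I$. At large times $k'\equiv k\pmod m$, the value $J(x_{k'})$ lies in $I$, and all subsequent increments are arbitrarily small.

**2) A trapped trajectory.** Let $\sigma,\beta,\psi$ be as in Appendix A.6(b). Begin with $J_0=\frac\sigma2|x|^2$, a point $y_0$ with $|y_0|=\delta_1$, $R_0=\delta_1/2$ and $k_0=0$. Given $J_i,y_i,R_i,k_i$, put

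$$J_{i+1}(x)=J_i(x)+c_i\,\psi\big(|x-y_i|^2/R_i^2\big).$$

For all $c_i$ in an open interval around zero, the added term has $C^2$ norm at most $2^{-i-1}\beta$. By (11), we can choose such a $c_i$ so that $d=d_{k_i}(J_{i+1}(y_i))$ satisfies $0<|d|<R_i/2$. Set $y_{i+1}=y_i+d$ and $R_{i+1}=|d|/2$. Let $k_{i+1}$ be the time just after the increment $d$ is taken.

The balls $\mathcal S_{y_i}^{R_i}$ are nested, and $y_i\notin\mathcal S_{y_{i+1}}^{R_{i+1}}$. Later modifications therefore leave the value at $y_i$ unchanged. The added terms are summable in $C^2$, and their Hessian norms sum to at most $\beta$. Hence the limit $J$ belongs to $\mathcal F_{\mu,L}$.

Since $J=J_0$ near the origin, its minimizer is $x^*=0$. The trajectory for $J$ from $y_0$ visits exactly the points $y_i$. It therefore stays at distance at least $\delta_1/2$ from $x^*$, a contradiction. □
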